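\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Consistent Factors for Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In consistent low-rank approximation, the rows of a matrix $A$ arrive one at a time, and an algorithm must keep a $(1+\eps)$-approximate rank-$k$ solution under Frobenius loss while changing it little. Woodruff and Zhou measure change by the distance between successive subspaces. We study a stricter measure, the number of factor vectors that are replaced. To our knowledge, no bound subquadratic in $k$ was known for it.

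Let $\Delta$ be a given bound on the ratio of $\|A\|_F^2$ to the smallest nonzero optimal cost of a prefix. We give a randomized algorithm that keeps at most $k$ orthonormal factors and, on any stream fixed in advance, makes $\frac{k}{\eps}\polylog(k\Delta/\eps)$ replacements in expectation. We give a deterministic algorithm that makes $\frac{k^{3/2}}{\eps}\polylog(k\Delta/\eps)$ replacements. For large $k$ and $\Delta\ge k^2$, both are optimal up to the polylogarithmic factor. In particular, an adaptive adversary can force $\Omega(k^{3/2}/\eps)$ replacements from any algorithm. Without a bound on $\Delta$, we show that even randomized constant-factor approximation requires $\Omega(k^2)$ replacements, on matrices with at most $2k$ rows and entries in $\{-1,0,1,2\}$.
\end{abstract}

\section{Introduction}
A rank-$k$ approximation of a matrix $A\in\R^{n\times d}$ is usually delivered as a list of orthonormal factors $v_1,\ldots,v_k\in\R^d$. Each factor defines a feature $x\mapsto\ip{v_i}{x}$. The values of these features are what later stages of a pipeline store, index and train on.

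\paragraph{Data streams.}
When the rows of $A$ arrive over time, the factors must follow the data. Replacing $v_i$ invalidates the $i$-th feature of every item embedded so far, whereas a factor that is left alone causes no work. Recomputing the singular value decomposition (SVD) typically replaces all $k$ factors, however little their span moves.

\paragraph{Consistency.}
Lattanzi and Vassilvitskii~\cite{LV17} raised the corresponding issue for clustering. They counted replaced centers and showed that roughly $k^2$ replacements suffice over a whole stream. Fichtenberger, Lattanzi, Norouzi-Fard and Svensson~\cite{FLNS21} reduced this to roughly $k$.

Woodruff and Zhou~\cite{WZ26} brought the question to low-rank approximation. They observe that sampling rows, and recomputing the SVD after each sample, costs roughly $k^2$, and they ask whether the quadratic dependence is necessary. Their subquadratic bounds are for the quantity $\sum_t\|P_t-P_{t-1}\|_F^2$, where $P_t$ projects onto the span of the factors at time $t$. This quantity can be tiny even when every factor changes at every step. We ask how often the factors themselves have to change.

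\subsection{Our Contributions}
\paragraph{Formal model.}
Rows $a_1,\ldots,a_n\in\R^d$ arrive in order, where $d>k$, and $A^{(t)}$ consists of the first $t$ rows. Let $\OPT_t$ be the squared Frobenius error of its best rank-$k$ approximation. After row $t$ the algorithm outputs a set $\calV_t$ of at most $k$ vectors. The output is an \emph{$\alpha$-approximation} if the projection $P_t$ onto its span satisfies $\|A^{(t)}-A^{(t)}P_t\|_F^2\le\alpha\cdot\OPT_t$. With $\calV_0=\emptyset$, the \emph{factor recourse} is
\[\sum_{t=1}^n|\calV_t\setminus\calV_{t-1}|.\]
This count is discussed in~\cite[Sections 1.1 and 3]{WZ26}. Our algorithms output orthonormal sets, while our lower bounds allow arbitrary vectors.

As in consistent clustering, the bounds involve an \emph{aspect ratio}, here $\|A\|_F^2/\min\{\OPT_t:\OPT_t>0\}$. It is at most $n\kappa^2$, where the online condition number $\kappa$ is $\|A\|_2$ divided by the smallest nonzero singular value of any prefix. Throughout, $\eps\in(0,1]$, $\Delta\ge2$ and $L=\log_2(2k\Delta/\eps)$.

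\paragraph{Theoretical results.}
Our first result is that each of the $k$ features needs to be redefined only $\poly(L)/\eps$ times on average.

\begin{theorem}\label{thm:rand}
There is a randomized online algorithm that, given a bound $\Delta$ on the aspect ratio, outputs an orthonormal $(1+\eps)$-approximation at all times. On every stream fixed in advance, its expected factor recourse is $O\big(\frac{k}{\eps}L^7\big)$.
\end{theorem}

The approximation guarantee holds for every outcome of the random choices. Without randomness, we obtain the exponent $3/2$.

\begin{theorem}\label{thm:det}
There is a deterministic online algorithm that, given a bound $\Delta$ on the aspect ratio, outputs an orthonormal $(1+\eps)$-approximation at all times with factor recourse $O\big(\frac{k^{3/2}}{\eps}L^{3/2}\big)$.
\end{theorem}

Both theorems are optimal in $k$ and $\eps$ simultaneously, up to powers of $L$. An \emph{adaptive} adversary is one that sees each output before choosing the next row.

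\begin{theorem}\label{thm:lb}
Let $k$ exceed an absolute constant and let $\Delta\ge k^2$. The following hold for streams with aspect ratio at most $\Delta$ and integer entries of magnitude $\poly(\Delta/\eps)$.
\begin{enumerate}
\item[(a)] In dimension $k+1$, an adaptive adversary forces factor recourse $\Omega\big(\frac{k^{3/2}}{\eps}\cdot\frac{\log\Delta}{\log k}\big)$ in every execution whose outputs are all $(1+\eps)$-approximations. In particular, every correct deterministic algorithm incurs this recourse on some fixed stream.
\item[(b)] In dimension $2k$, there is a stream on which every sequence of $(1+\eps)$-approximations has factor recourse $\Omega\big(\frac{k}{\eps}\log\Delta\big)$.
\end{enumerate}
\end{theorem}

Part (b) uses the alternating instance of~\cite{WZ26} and is included for completeness. Part (a) is new. Together with Theorem~\ref{thm:rand}, it shows that feedback from the published features to future data raises the cost of consistency by a factor of about $\sqrt k$. No computational assumption is involved.

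An integer matrix can have optimal cost exponentially small in $k$, and hence exponential aspect ratio. Woodruff and Zhou handle such anti-Hadamard matrices by a separate argument, and state a bound of $\frac{k^{3/2}}{\eps^2}\polylog(ndM)$ in their measure for all integer matrices with entries bounded by $M$. No such bound holds for factor recourse.

\begin{theorem}\label{thm:int}
For every constant $\alpha\ge1$ and all large $k$, there is a distribution on matrices with at most $2k$ rows, $k+1$ columns and entries in $\{-1,0,1,2\}$ with the following property. With probability $1-e^{-\Omega(k)}$, any given online algorithm, randomized or not, either fails to be an $\alpha$-approximation at some time or has factor recourse $\Omega(k^2)$.

Conversely, given $n$ and $M$, a deterministic algorithm maintains an orthonormal $(1+\eps)$-approximation of any integer matrix with entries bounded by $M$ with factor recourse $\frac{k^2}{\eps}\polylog(ndM/\eps)$.
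\end{theorem}

Tiny optimal costs are the only obstruction for integer matrices. If an additive error of $1/\poly(ndM)$ is allowed, then Theorems~\ref{thm:rand} and~\ref{thm:det} apply to all of them with $\Delta=\poly(ndM)$; see Lemma~\ref{lem:epochs}. Also, the restriction to insertions is necessary. With deletions, $\Omega(k)$ replacements per update are needed on average (Section~\ref{sec:int}).

We work in exact real arithmetic with exact eigendecompositions. In this model, the algorithms of Theorems~\ref{thm:rand} and~\ref{thm:det} run in polynomial time and store $O(kdL/\eps)$ numbers. We have not optimized the powers of $L$, and we do not determine the optimal dependence on $\eps$ in Theorem~\ref{thm:int}.

\paragraph{Organization of the paper.}
Section~\ref{sec:tools} develops the tools shared by both algorithms. Sections~\ref{sec:det} and~\ref{sec:rand} prove Theorems~\ref{thm:det} and~\ref{thm:rand}. Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}, and Section~\ref{sec:int} proves Theorem~\ref{thm:int}.

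\subsection{Related Work}
\subsubsection{Related Work: Consistency}
Theorem~\ref{thm:rand} is the counterpart for low-rank approximation of the near-linear bound for clustering~\cite{FLNS21}. For orthonormal outputs, $\sum_t\|P_t-P_{t-1}\|_F^2$ is at most twice the factor recourse, so our upper bounds carry over to the measure of~\cite{WZ26}. For polynomial online condition number, that paper states a bound of $O(\frac{k}{\eps^2}\log^3n)$ in its measure. The bound rests on its Lemma~2.3, which we do not use. (The proof of that lemma takes the intersection of the top eigenspace with a hyperplane to be spanned by eigenvectors, which need not be the case.)

Separations between oblivious and adaptive adversaries are known for streaming space~\cite{KMNS21} and, under fine-grained hypotheses, for the update time of natural graph problems~\cite{BBFKS25}.

\subsubsection{Related Work: Strawman Approaches}
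\paragraph{Never discarding a factor.}
Online PCA~\cite{BGKL15,BDM20} only ever adds directions, but it uses more than $k$ of them. Returning to rank $k$ takes an SVD, which rewrites every factor. The same applies to Frequent Directions~\cite{GLPW16} and to online row sampling~\cite{CMP16,BDM20}.

\paragraph{Changing one dimension at a time.}
It is not enough for successive subspaces to share $k-1$ dimensions. The spans of $\{e_i\}_{i\le k}$ and $\{e_i+\theta e_{k+1}\}_{i\le k}$ share $k-1$ dimensions, and they are arbitrarily close for small $\theta\neq0$. Yet the second contains none of $e_1,\ldots,e_k$. An online algorithm has to commit to a basis before it learns which hyperplane will survive.

\subsection{Technical Overview}
\paragraph{Freezing factors.}
A deterministic filter first shortens the stream to $O(kL/\eps)$ vectors. Now suppose we compute the optimal subspace, freeze all but $r$ of its dimensions, and then receive a few rows. If the optimal subspace tilts along a typical direction, then producing the same effect on the new rows with the $r$ free dimensions multiplies the squared tilt by about $k/r$. Lemma~\ref{lem:freeze} makes this precise for arbitrary spectra and arbitrarily large rows. The important point is that the factor $k/r$ multiplies only the \emph{increase} in the optimal cost.

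\paragraph{The algorithms.}
The deterministic algorithm works in blocks of about $\sqrt k$ rows. After each row it uses subset selection to decide which $r\approx\sqrt k$ factors to free.

The randomized algorithm frees a random half of the subspace before seeing the rows. What remains is an instance of the same problem with rank about $k/2$, so we recurse. At depth $i$ the optimal cost grows about $2^i$ times as fast, while a rebuild costs only about $k/2^i$. These effects cancel, provided the loss per level is $2+O(1/\log k)$. We therefore need the sharp constant in Lemma~\ref{lem:freeze}.

\paragraph{Recourse lower bounds.}
In dimension $k+1$ a solution is determined by its normal vector. The adaptive adversary tilts the optimal normal slightly toward a generic direction $w$, which raises the optimal cost by a factor of about $1+\eps/\sqrt k$. The algorithm can imitate the tilt with few replacements. The adversary then repeatedly penalizes the errors of these imitations, in a way that leaves the optimal cost unchanged. After at most $\sqrt k$ rounds, the normals output by the algorithm together capture a constant fraction of $w$, and this requires $\Omega(k)$ replacements. The attack can be repeated about $\sqrt k/\eps$ times per doubling of the scale.

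For Theorem~\ref{thm:int}, a bidiagonal integer matrix supplies $\Omega(k)$ geometrically spaced scales. At each scale, a single random row forces $\Omega(k)$ replacements.

\subsection{Preliminaries}
We write $P_V$ for the orthogonal projection onto $V$, and $V\ominus F$ for the orthogonal complement of $F$ in $V$. For a positive semidefinite (PSD) operator $B$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let
\[\cost(B,V)=\tr\big(B(I-P_V)\big),\qquad\OPT_k(B)=\min_{\dim V=k}\cost(B,V)=\sum_{i>k}\lambda_i.\]
With $B_t=\sum_{i\le t}a_ia_i^\top$ we have $\|A^{(t)}-A^{(t)}P_V\|_F^2=\cost(B_t,V)$. The compression $B|_X$ is $P_XBP_X$, regarded as an operator on $X$. We use two published results. The first is the dual-set form of the sparsification theorem of~\cite{BSS12}, with the standard basis as the second set.

\begin{theorem}[\cite{BDM14}]\label{thm:dual}
Let $v_1,\ldots,v_q\in\R^r$ satisfy $\sum_iv_iv_i^\top=I$, and let $r<b\le q$. A deterministic polynomial-time algorithm finds weights $0\le w_i\le(1+\sqrt{q/b})^2$, at most $b$ of them nonzero, such that $\sum_iw_iv_iv_i^\top\succeq(1-\sqrt{r/b})^2I$.
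\end{theorem}

\begin{theorem}[Concentration]\label{thm:conc}
Let $q\ge r$ and $t\ge0$.
\begin{enumerate}
\item[(i)] \cite[Theorem II.13]{DS01} For a standard Gaussian $q\times r$ matrix, each of the bounds $\sigma_{\min}\ge\sqrt q-\sqrt r-t$ and $\sigma_{\max}\le\sqrt q+\sqrt r+t$ fails with probability at most $e^{-t^2/2}$.
\item[(ii)] \cite[Theorem 5.39]{Ver12} There is a constant $c_0>0$ such that for $r\le c_0q$, a uniform $q\times r$ sign matrix has $\sigma_{\min}\ge\sqrt q/2$ with probability at least $1-2e^{-c_0q}$.
\item[(iii)] \cite[Theorem 6.10]{BLM13} If $f$ is convex and $1$-Lipschitz and $x$ is uniform in $\{\pm1\}^q$, then $\Pr[f(x)>\mathbb{E}f+t]\le e^{-t^2/8}$.
\end{enumerate}
\end{theorem}

\section{Stream Reduction and Frozen Factors}\label{sec:tools}
\subsection{Stream Reduction}
Algorithm~\ref{alg:filter} holds incoming mass in a buffer $E$ and releases a direction once it becomes significant. It combines the thresholding used in online PCA~\cite{BGKL15}, the ridge parameter of~\cite{CMM17}, the determinant potential of~\cite{CMP16,BDM20}, and the shrinking step of~\cite{GLPW16}. The shrinking step serves only to save space.

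\begin{algorithm}[!htb]
\caption{Deterministic filter}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE{A number $\zeta>0$ with $\|A\|_F^2\le\Delta\zeta$}
\STATE{$G\gets0$, $E\gets0$, $\omega\gets\zeta$}
\FOR{each row $a_t$}
\STATE{$E\gets E+a_ta_t^\top$}
\WHILE{some $y$ has $y^\top Ey>\eps\,y^\top(G+\frac{\omega}{k}I)y$}
\STATE{Release $b=Ey/\sqrt{y^\top Ey}$, and set $G\gets G+bb^\top$, $E\gets E-bb^\top$}
\STATE{While $\omega<\OPT_k(G)$, double $\omega$}
\ENDWHILE
\STATE{If $E$ has rank $k+\lceil k/\eps\rceil$, subtract its least nonzero eigenvalue from all its nonzero eigenvalues}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:filter}
Algorithm~\ref{alg:filter} releases at most $\bar m=O(kL/\eps)$ vectors, and $\omega$ takes $O(L)$ values. After row $t$, every $k$-dimensional $V$ with $\cost(G,V)\le\OPT_k(G)+\eps\omega$ satisfies
\[\cost(B_t,V)\le\OPT_t+9\eps\max\{\OPT_t,\zeta\}.\]
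\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $bb^\top\preceq E$ at each release. Hence $B_t=G+E+R$ with all three terms PSD, where $R$ is the mass removed by shrinking. It follows that $\omega\le2\max\{\OPT_t,\zeta\}\le2\Delta\zeta$, so there are $O(L)$ doublings.

Let $\Phi=\ln\det(I+kG/\omega)$, which starts at $0$. Since $\ip{b}{y}^2=y^\top Ey$, a released vector satisfies $b^\top(G+\frac\omega kI)^{-1}b>\eps$, so it raises $\Phi$ by at least $\ln(1+\eps)$. A doubling lowers $\Phi$ by at most $\sum_i\min\{1,k\lambda_i(G)/\omega\}$. By interlacing, $\sum_{i>k+1}\lambda_i(G)$ is at most the value of $\OPT_k(G)$ before the last release, which is at most $\omega$. So a doubling lowers $\Phi$ by at most $2k+1$. Whenever $\OPT_k(G)\le\omega$, we have $\Phi\le k\ln(1+k\Delta)+k$. Thus there are $O(kL/\eps)$ releases.

Let $V^*$ be optimal for $B_t$. We have $R=\sum_i\sigma_i\Pi_i$ with $\sigma_i>0$ and projections $\Pi_i$ of rank $k+\lceil k/\eps\rceil$. Therefore
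\[\OPT_t\ge\cost(R,V^*)\ge\frac k\eps\sum_i\sigma_i\ge\frac k\eps\|R\|_2.\]
Let $Q$ project onto $(V+V^*)\ominus V$. Then $\tr Q\le k$ and $P_{V^*}-P_V\preceq Q\preceq I-P_V$. Using $E\preceq\eps(G+\frac\omega kI)$,
\begin{align*}
\cost(B_t,V)-\OPT_t&\le\cost(G,V)-\cost(G,V^*)+\tr\big((E+R)Q\big)\\
&\le\eps\omega+\eps\cost(G,V)+\eps\omega+\eps\OPT_t\le4\eps\omega+\eps\OPT_t.\qedhere
\end{align*}
\end{proof}

\begin{definition}[Epoch problem]
We are given a PSD matrix $G_0$, followed online by vectors $b_1,\ldots,b_m$ with $m\le\bar m$. The matrices $G_t=G_0+\sum_{i\le t}b_ib_i^\top$ satisfy $\OPT_k(G_t)\le1$ and $\tr G_t\le\Delta$. For each $t=0,\ldots,m$ we must output $k$ orthonormal vectors whose span has cost at most $\OPT_k(G_t)+\eps$.
\end{definition}

\begin{lemma}\label{lem:epochs}
Suppose the epoch problem can be solved with (expected) factor recourse $mR_1+R_2$. Then each of the following can be maintained with (expected) factor recourse $O(k+\frac{kL}{\eps}R_1+LR_2)$:
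\begin{enumerate}
\item[(i)] cost at most $\OPT_t+9\eps\max\{\OPT_t,\zeta\}$, given $\zeta$ with $\|A\|_F^2\le\Delta\zeta$;
\item[(ii)] a $(1+9\eps)$-approximation, if the aspect ratio is at most $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), start an epoch at the beginning and after each release that changes $\omega$. Give it $G_0=G/\omega$ and the subsequently released vectors divided by $\sqrt\omega$. After each row, publish the current solution. Omitting intermediate solutions cannot increase the factor recourse, so Lemma~\ref{lem:filter} gives the claim. The filter is deterministic, so a fixed stream yields fixed epochs.

For (ii), as long as the rank is at most $k$, extend an orthonormal basis of the row space by Gram--Schmidt. This costs at most $k$. At the first time $t$ with rank $k+1$, set $\zeta=\OPT_t$ and start the algorithm of (i), first feeding it $k+1$ vectors whose outer products sum to $B_t$. From then on the optimal cost is at least $\zeta$.
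\end{proof}

\subsection{Frozen Factors}
Let $B$ be PSD on a space of dimension greater than $k$. Let $V$ be the span of its top $k$ eigenvectors, and let $\mu=\lambda_{k+1}(B)$. Given $\gamma,\tau\in(0,1]$, put $\theta_j=\tau(1+\gamma)^j$ for $j\ge0$. Assign each of the top $k$ eigenvectors, with eigenvalue $\lambda$, to the least $j$ with $\lambda-\mu\le\theta_j$. Then
\begin{equation}\label{eq:band}
\lambda-\mu\le\theta_j\le(1+\gamma)(\lambda-\mu)+\tau.
\end{equation}
The eigenvectors assigned to $j$ span the \emph{band} $V_j$. If $\|B\|_2\le\Delta$, the number of bands is at most
\begin{equation}\label{eq:p}
p=1+\lceil\log_{1+\gamma}(\Delta/\tau)\rceil.
\end{equation}

\begin{definition}[Cover]
Let $D$ be a matrix with $s$ rows and let $C\ge1$. Subspaces $F_j\subseteq V_j$ form a \emph{$C$-cover} of $D$ if for each $j$, either $F_j=V_j$, or
\[\dim F_j\ge2s\qquad\text{and}\qquad DP_{F_j}D^\top\succeq\tfrac1C\,DP_{V_j}D^\top.\]
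We call $F=\bigoplus_jF_j$ the \emph{free space} and $K=V\ominus F$ the \emph{frozen space}.
\end{definition}

A $C$-cover of $D$ is also a $C$-cover of any subset of its rows.

\begin{lemma}[Freezing lemma]\label{lem:freeze}
Let $K$ be the frozen space of a $C$-cover of $D$, and let $B'=B+D^\top D$. There is a $k$-dimensional subspace $W\supseteq K$ with
\[\cost(B',W)-\OPT_k(B)\le C\Big((1+\gamma)\big(\OPT_k(B')-\OPT_k(B)\big)+k\tau\Big).\]
\end{lemma}
\begin{proof}
Let $N=V^\perp$ and $\nu=\dim N$. Write $B-\mu I=H_+-H_-$, where $H_+$ and $H_-$ are PSD and supported on $V$ and $N$ respectively. Then $\OPT_k(B)=\mu\nu-\tr H_-$. So for every orthogonal projection $Q$ of rank $\nu$,
\[\calE(Q):=\tr(B'Q)-\OPT_k(B)=\tr(H_+Q)+\tr\big(H_-(I-Q)\big)+\tr(DQD^\top).\]
All three terms are nonnegative, and $\min\calE=\OPT_k(B')-\OPT_k(B)$. Let $\widehat\calE$ be the same sum with $H_+$ replaced by $\widehat H=\sum_j\theta_jP_{V_j}$. By \eqref{eq:band},
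\[\calE\le\widehat\calE\le(1+\gamma)\calE+k\tau.\]
It therefore suffices to find a rank-$\nu$ projection $Q'$ with range in $N\oplus F$ and $\widehat\calE(Q')\le C\min\widehat\calE$. We then take $W=\ker Q'$.

\emph{Step 1: locating a minimizer.}
Up to an additive constant, $\widehat\calE(Q)=\tr(MQ)$ with $M=\widehat H-H_-+D^\top D$. Put
\[Z=\ker D,\qquad R_j=V_j\ominus(V_j\cap Z),\qquad Y=N\oplus\bigoplus_j\big(R_j\oplus(F_j\cap Z)\big).\]
Then $Y^\perp=\bigoplus_j\big((V_j\cap Z)\ominus(F_j\cap Z)\big)$, and $M$ acts on the $j$-th summand as the scalar $\theta_j$. In particular, $Y$ is invariant under $M$.

If the $j$-th summand is nonzero, then $F_j\ne V_j$, so $\dim F_j\ge2s$. The subspace $(N\cap Z)\oplus(F_j\cap Z)$ of $Y$ then has dimension at least $(\nu-s)+s=\nu$, and $x^\top Mx\le\theta_j\|x\|^2$ on it. By the min-max theorem, the $\nu$ smallest eigenvalues of $M|_Y$ are at most every eigenvalue of $M|_{Y^\perp}$. Hence $\widehat\calE$ has a minimizer $Q^*$ whose range $N^*$ lies in $Y$.

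\emph{Step 2: a map into $N\oplus F$.}
Define a linear map $S:Y\to N\oplus F$ as follows. It is the identity on $N$ and on each $F_j\cap Z$. For $x\in R_j$, let $Sx$ be the shortest vector of $F_j$ with $DSx=Dx$. This vector exists because the cover condition gives $DF_j=DV_j$, and it is orthogonal to $F_j\cap Z$. The vector $x$ is itself the shortest vector of $V_j$ with image $y=Dx$. Hence
\[\|x\|^2=y^\top(DP_{V_j}D^\top)^\dagger y\quad\text{and}\quad\|Sx\|^2=y^\top(DP_{F_j}D^\top)^\dagger y\in\big[\|x\|^2,\,C\|x\|^2\big].\]
The map $S$ sends the summands of $Y$ to mutually orthogonal subspaces, and it preserves each band. So for all $x\in Y$,
\begin{equation}\label{eq:S}
\|x\|^2\le\|Sx\|^2\le C\|x\|^2,\qquad DSx=Dx,\qquad(Sx)^\top\widehat H(Sx)\le C\,x^\top\widehat Hx.
\end{equation}

\emph{Step 3: comparing the three terms.}
Let $Q'$ project onto $SN^*$, which has dimension $\nu$. By the SVD of $S$ on $N^*$, there is an orthonormal basis $z_1,\ldots,z_\nu$ of $N^*$ whose images are orthogonal. Since $\|Sz_i\|\ge1$, we have $Q'\preceq\sum_i(Sz_i)(Sz_i)^\top$. Now \eqref{eq:S} gives
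\[\tr(\widehat HQ')\le C\tr(\widehat HQ^*),\qquad\tr(DQ'D^\top)\le\tr(DQ^*D^\top).\]
Finally, each $x\in N$ has $Sx=x$, so
\[x^\top(I-Q')x=\operatorname{dist}(x,SN^*)^2\le\|S(x-Q^*x)\|^2\le C\,x^\top(I-Q^*)x.\]
Summing over eigenvectors of $H_-$ gives $\tr(H_-(I-Q'))\le C\tr(H_-(I-Q^*))$. Thus $\widehat\calE(Q')\le C\widehat\calE(Q^*)$.
\end{proof}

\section{Deterministic Algorithm}\label{sec:det}
Once the new rows are known, a small cover can be found among the eigenvectors.

\begin{lemma}\label{lem:select}
Let $D$ have at most $s$ rows, where $1\le s\le k$. One can compute a $(4k/s)$-cover of $D$ in which each $F_j$ is spanned by at most $4s$ of the eigenvectors assigned to $V_j$.
\end{lemma}
\begin{proof}
Let $u_1,\ldots,u_q$ be these eigenvectors. If $q\le4s$, take $F_j=V_j$. Otherwise put $T=DP_{V_j}D^\top$. Apply Theorem~\ref{thm:dual} with $b=4s$ to the vectors $(T^\dagger)^{1/2}Du_i$ in the range of $T$, which has dimension at most $s$. (If $T=0$, take all weights zero.) The weights are at most $4q/b=q/s$, and $\sum_iw_i(Du_i)(Du_i)^\top\succeq T/4$. Let $F_j$ be spanned by $4s$ eigenvectors that include all those of nonzero weight. Then $DP_{F_j}D^\top\succeq\frac{s}{4q}T\succeq\frac s{4k}T$.
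\end{proof}

Take $\gamma=1$ and $\tau=\eps/(8k^2)$, so that $p=O(L)$ in \eqref{eq:p}. Let $s=\lceil\sqrt{k/p}\rceil$ and $C=4k/s$.

\begin{algorithm}[!htb]
\caption{Deterministic algorithm for one epoch}\label{alg:det}
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots,m$}
\IF{$t=0$, or $t-t_0>s$, or $\OPT_k(G_t)-\OPT_k(G_{t_0})>\eps/(4C)$}
\STATE{Start a block: set $t_0\gets t$, then store and output the top $k$ eigenvectors of $G_t$}
\ELSE
\STATE{Apply Lemma~\ref{lem:select} to the bands of $G_{t_0}$ and the rows $b_{t_0+1},\ldots,b_t$, obtaining $K$}
\STATE{Output the stored eigenvectors that span $K$, and the top $k-\dim K$ eigenvectors of $G_t|_{K^\perp}$}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:det}
Algorithm~\ref{alg:det} solves the epoch problem with factor recourse $O\big(\sqrt{kL}\,(m+k/\eps)\big)$.
\end{lemma}
\begin{proof}
At the start of a block the output is optimal. At other times it is an orthonormal basis of the best $k$-dimensional subspace containing $K$. By Lemma~\ref{lem:freeze}, its cost is at most
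\[\OPT_k(G_{t_0})+C\Big(\frac{2\eps}{4C}+k\tau\Big)\le\OPT_k(G_t)+\eps.\]

The optimal cost is nondecreasing and at most $1$, so there are at most $1+m/s+4C/\eps$ blocks. Starting a block costs at most $k$. Within a block, every output differs from the stored eigenvectors in at most $4sp$ places, so a step costs at most $\min\{k,8sp\}=O(\sqrt{kp})$. Since $k/s\le\sqrt{kp}$, the total is $O(\sqrt{kp}\,(m+k/\eps))$.
\end{proof}

Theorem~\ref{thm:det} follows from Lemmas~\ref{lem:det} and~\ref{lem:epochs}, applied with $\eps/9$ in place of $\eps$.

\section{Randomized Algorithm with Near-Linear Recourse}\label{sec:rand}
A random half of a large band covers rows that have not yet been seen.

\begin{lemma}\label{lem:half}
Let $D$ have $s$ rows, let $\gamma\in(0,1]$, and let $V_j$ have dimension $q\ge400s/\gamma^2$. If $F_j$ is a uniformly random subspace of $V_j$ of dimension $\lceil q/2\rceil$, then $DP_{F_j}D^\top\succeq\frac1{2(1+\gamma)}DP_{V_j}D^\top$ with probability at least $1-2e^{-s/2}$.
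\end{lemma}
\begin{proof}
Let $R$ be the range of $P_{V_j}D^\top$, of dimension $r\le s$. We must bound $\|P_{F_j}x\|^2/\|x\|^2$ from below on $R$. By rotation invariance, we may instead let $F_j$ be spanned by the first $\lceil q/2\rceil$ coordinate vectors and let $R$ be the range of a Gaussian $q\times r$ matrix. Apply Theorem~\ref{thm:conc}(i) with $t=\sqrt s$ to this matrix and to its first $\lceil q/2\rceil$ rows. Since $\sqrt r+t\le\gamma\sqrt q/10$, the ratio is at least
\[\left(\frac{1/\sqrt2-\gamma/10}{1+\gamma/10}\right)^2\ge\frac{(1-\gamma/4)^2}{2}\ge\frac1{2(1+\gamma)}.\qedhere\]
\end{proof}

Set
\[\gamma=\frac1{8\log_2(2k)},\qquad C=2(1+\gamma),\qquad\delta=\eps\gamma,\qquad\tau=\frac{\delta}{k(\bar m+1)},\]
so that $p=O(L^2)$ in \eqref{eq:p}. For $i\ge0$, let
\[k_i=k\Big(\frac{1+2\gamma}2\Big)^i,\qquad s_i=\Big\lfloor\frac{\gamma^3k_i}{400p}\Big\rfloor.\]
Let $h$ be the least $i$ with $s_i<2\ln(8p)$. Since $k_{i+1}\le\frac58k_i$, we have $h\le2\log_2(2k)=1/(4\gamma)$. Also $k_h=O(L^6)$, and for $i<h$ we have $p\le\gamma k_i$ and $k_i/s_i=O(L^5)$.

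The algorithm keeps a chain $\R^d=X_0\supseteq X_1\supseteq\cdots\supseteq X_h$, together with an orthonormal basis of each $K_i=X_i\ominus X_{i+1}$. The number of factors left to choose inside $X_i$, and the best cost achievable with them, are
\[r_i=\dim X_i-(d-k),\qquad\phi_i(t)=\OPT_{r_i}(G_t|_{X_i}).\]
A \emph{draw at level $i$} at time $t$ consists of the following steps.
\begin{enumerate}
\item Set $t_i\gets t$, and split the top $r_i$ eigenvectors of $G_t|_{X_i}$ into bands $V_j$.
\item If $\dim V_j<\gamma k_i/p$, let $F_j=V_j$. Otherwise let $F_j$ be a fresh uniformly random subspace of $V_j$ of dimension $\lceil\frac12\dim V_j\rceil$.
\item Let $K_i=\bigoplus_j(V_j\ominus F_j)$, store an orthonormal basis of it, and set $X_{i+1}\gets X_i\ominus K_i$.
\end{enumerate}
Level $i$ is \emph{stale} at time $t$ if at least one of the following holds:
\begin{enumerate}
\item[(a)] $t-t_i>s_i$;
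\item[(b)] $\phi_i(t)-\phi_i(t_i)>\delta$;
\item[(c)] its spaces $F_j$ are not a $C$-cover of the rows $b_{t_i+1},\ldots,b_t$, projected onto $X_i$.
\end{enumerate}

\begin{algorithm}[!htb]
\caption{Randomized algorithm for one epoch}\label{alg:rand}
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots,m$}
\IF{$t=0$}
\STATE{Draw at levels $0,1,\ldots,h-1$, in this order}
\ELSIF{some level $i<h$ is stale}
\STATE{Take the least such $i$ and draw at levels $i,i+1,\ldots,h-1$, in this order}
\ENDIF
\STATE{Output the stored bases of $K_0,\ldots,K_{h-1}$ and the top $r_h$ eigenvectors of $G_t|_{X_h}$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

By induction $r_i\le k_i$. Indeed, the small bands have total dimension at most $\gamma k_i$, so
\[r_{i+1}=\sum_j\dim F_j\le\frac{r_i+\gamma k_i+p}{2}\le k_{i+1}.\]

\paragraph{Correctness.}
The space $K_i$ lies in a top eigenspace of $G_{t_i}|_{X_i}$, so $\phi_{i+1}(t_i)=\phi_i(t_i)$. Whenever an output is produced, no level is stale. Hence Lemma~\ref{lem:freeze}, applied inside $X_i$ with rank $r_i$, gives
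\begin{equation}\label{eq:level}
\phi_{i+1}(t)-\phi_{i+1}(t_i)\le C\Big((1+\gamma)\big(\phi_i(t)-\phi_i(t_i)\big)+k\tau\Big).
\end{equation}

\begin{lemma}\label{lem:rand:correct}
Algorithm~\ref{alg:rand} solves the epoch problem for every outcome of its random choices.
\end{lemma}
\begin{proof}
The output consists of $k$ orthonormal vectors and has cost $\phi_h(t)$, while $\phi_0(t)=\OPT_k(G_t)$. Since (b) fails, the right side of \eqref{eq:level} is at most $\frac94(\frac98+\frac12)\delta\le4\delta$. Thus $\phi_{i+1}(t)\le\phi_i(t_i)+4\delta\le\phi_i(t)+4\delta$. The total error is at most $4\delta h\le\eps$.
\end{proof}

\paragraph{Recourse.}
Let $N_i\le m+1$ be the number of draws at level $i$. Let $g_i$ be the sum of the nonnegative increments $\phi_i(t)-\phi_i(t-1)$ over the times $t\ge1$ at which $X_i$ is not redrawn.

\begin{lemma}\label{lem:growth}
For every outcome and every $i\le h$, we have $k_ig_i=O(k)$.
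\end{lemma}
\begin{proof}
We have $g_0\le1$. The draws at level $i$ divide time into $N_i$ intervals, and on each interval both $X_i$ and $X_{i+1}$ are constant. Apply \eqref{eq:level} at the last time of each interval and sum. Since $k\tau N_i\le\delta$, this gives $g_{i+1}\le2(1+\gamma)^2(g_i+\delta)$. Hence $g_i+2\delta\le\big(2(1+\gamma)^2\big)^i(1+2\delta)$, and
\[k_ig_i\le k(1+2\gamma)^i(1+\gamma)^{2i}(1+2\delta)\le2ke^{4\gamma h}=O(k).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:rand:recourse}
On a fixed input, Algorithm~\ref{alg:rand} has expected factor recourse $O\big((m+1)L^6+kL^2/\eps\big)$.
\end{lemma}
\begin{proof}
Call a draw at level $i$ \emph{unlucky} if it is not a $C$-cover of the next $s_i$ input vectors, projected onto $X_i$ and padded with zeros if the epoch ends first. The input is fixed, so this matrix is determined before the draw. By Lemma~\ref{lem:half}, conditioned on all earlier random choices, the draw is unlucky with probability at most $2pe^{-s_i/2}\le1/4$. Summing over the possible times of a draw, the number $U_i$ of unlucky draws satisfies $\mathbb{E}U_i\le\mathbb{E}N_i/4$.

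Put $N_{-1}=1$. Exactly $N_{i-1}$ draws at level $i$ occur at time $0$ or together with a draw at level $i-1$. At every other draw, level $i$ is stale and $X_i$ has not been redrawn since the previous draw at level $i$. Condition (a) accounts for at most $m/s_i$ of these draws, and condition (b) for at most $g_i/\delta$. If (c) holds and (a) does not, then the previous draw was unlucky. Therefore
\[N_i\le N_{i-1}+\frac m{s_i}+\frac{g_i}\delta+U_i.\]
Let $x_i=k_i\,\mathbb{E}N_i$ and $x_{-1}=2k$. Taking expectations and using Lemma~\ref{lem:growth},
\[x_i\le\frac43\Big(\frac58x_{i-1}+O(mL^5+k/\delta)\Big).\]
Since $\frac43\cdot\frac58<1$, we get $x_i=O(mL^5+kL/\eps)$ for all $i<h$.

A draw at level $i$ introduces at most $k_i$ factors, and the remaining eigenvectors account for at most $k_h$ new factors per step. The expected total is at most $\sum_{i<h}x_i+(m+1)k_h$, which is the claimed bound.
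\end{proof}

Theorem~\ref{thm:rand} follows from Lemmas~\ref{lem:rand:correct}, \ref{lem:rand:recourse} and~\ref{lem:epochs}, applied with $\eps/9$ in place of $\eps$.

\section{Recourse Lower Bounds}\label{sec:lb}
We work with the following \emph{matrix game}. Starting from the $d\times d$ identity, the adversary presents at most $J$ matrices. Each dominates its predecessor in the PSD order, and all have trace at most $\Delta/2$. The algorithm must answer each with a $(1+2\eps)$-approximation.

\begin{lemma}\label{lem:round}
If the adversary can force factor recourse $R$ in the matrix game, then it can force factor recourse $R$ for $(1+\eps)$-approximation on an integer stream with aspect ratio at most $\Delta$ and entries of magnitude $\poly(Jd\Delta/\eps)$. A nonadaptive strategy yields a fixed stream.
\end{lemma}
\begin{proof}
Write the identity, using the rows $e_1,\ldots,e_d$, and each later increment as a sum of $d$ outer products. This gives at most $n=(J+1)d$ real rows. Multiply them by $\Gamma=\lceil30\sqrt{nd}/\eps\rceil$ and round to integers. The matrix of rounding errors has norm at most $\eps\Gamma/60$.

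Each presented matrix $B$ dominates $I$, so the corresponding integer Gram matrix lies between $(1-\eps/10)\Gamma^2B$ and $(1+\eps/10)\Gamma^2B$. A $(1+\eps)$-approximation for it is thus a $(1+2\eps)$-approximation for $B$. The first nonzero optimal cost is $\Gamma^2$, and the squared Frobenius norm stays below $\Gamma^2\Delta$. Ignoring the outputs between presented matrices cannot increase the recourse.
\end{proof}

The next lemma says that a normal vector cannot turn toward a random direction unless many factors are discarded.

\begin{lemma}\label{lem:generic}
For every $\beta\in(0,1]$ there is $c>0$ such that the following holds for large $k$. Fix a set $\calV$ of $k$ linearly independent vectors in $\R^{k+1}$, a vector $z$, and a subspace $Z$ of dimension $q\ge k/2$. Let $w\in Z$ have independent uniform coordinates $\pm1/\sqrt q$ in a fixed orthonormal basis of $Z$. With probability at least $1-e^{-ck}$, for all $T\subseteq\calV$ with $|T|\le ck$,
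\[\ip wy^2\le\beta\|P_Zy\|^2\qquad\text{for all }y\in\spn(z)+(\calV\setminus T)^\perp.\]
\end{lemma}
\begin{proof}
Fix $T$, and let $U$ be the projection onto $Z$ of $\spn(z)+(\calV\setminus T)^\perp$. For small $c$ and large $k$ we have $\dim U\le ck+2\le\beta q/4$, so $\mathbb{E}\|P_Uw\|\le\sqrt\beta/2$. By Theorem~\ref{thm:conc}(iii), $\|P_Uw\|^2>\beta$ with probability at most $e^{-\beta q/32}\le e^{-\beta k/64}$. There are at most $(e/c)^{ck}$ sets $T$. Choose $c$ so that also $c\ln(e/c)+c\le\beta/64$.
\end{proof}

\subsection{Adaptive Streams}
Let $d=k+1$, $\ell=\lceil\log_2k\rceil$ and $\eta=\ell/\sqrt k$. We take $k$ large enough that $\eta\le1/800$. Call a matrix \emph{flat} if it equals $\mu I+gH$, where $\mu>0$, $g=400\eps\mu$, and $H$ is symmetric with
\begin{itemize}
\item a simple eigenvalue $0$, and all other eigenvalues at least $1$;
\item the eigenvalue $1$ with multiplicity at least $k/2$.
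\end{itemize}

\begin{lemma}[One phase]\label{lem:phase}
Suppose the algorithm has just answered a flat matrix $B=\mu I+gH$. The adversary can force $\Omega(k)$ replacements with at most $\lceil1/\eta\rceil$ further matrices, the last of which, $B'$, satisfies
\[\lambda_{\min}(B')=\mu+2\eta g,\qquad\tr(B'-B)\le6\eta kg.\]
\end{lemma}
\begin{proof}
Put $\mu'=\mu+2\eta g\le2\mu$, so that $2\eps\mu'\le g/100$. Every matrix in the phase, including $B$, will have smallest eigenvalue at most $\mu'$ and a gap of at least $g$ to the next eigenvalue. A subspace of dimension less than $k$ is then too costly, so every answer consists of exactly $k$ independent vectors.

Let $\calV$ be the answer to $B$, let $z$ be a unit null vector of $H$, and let $Z$ be the eigenspace of $H$ for the eigenvalue $1$. Fix a unit vector $w\in Z$ that satisfies the conclusion of Lemma~\ref{lem:generic} with $\beta=1/5$.

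\emph{The tilt.} Define
\[z'=\sqrt{1-\eta}\,z+\sqrt\eta\,w,\qquad w'=\sqrt{1-\eta}\,w-\sqrt\eta\,z,\qquad H_1=H-ww^\top+\eta^{-1}w'w'^\top.\]
Since $w=\sqrt\eta\,z'+\sqrt{1-\eta}\,w'$, we have $ww^\top\preceq2\eta I+2w'w'^\top$. Hence $\mu'I+gH_1\succeq B$. With $\Pi=I-z'z'^\top$, we also have $H_1z'=0$, $H_1\succeq\Pi$ and $H_1\succeq\eta^{-1}w'w'^\top$.

In round $j=1,2,\ldots$, the adversary presents $\mu'I+gH_j$, where $H_1\preceq H_2\preceq\cdots$ all annihilate $z'$. The optimal cost is therefore always $\mu'$. Let $u_j$ be the unit normal of the answer, signed so that $\ip{u_j}{z'}\ge0$. The approximation guarantee gives
\begin{equation}\label{eq:budget}
u_j^\top H_ju_j\le1/100.
\end{equation}
So $\ip{u_j}{z'}\ge0.99$ and $|\ip{u_j}{w'}|\le0.1\sqrt\eta$, which imply
\begin{equation}\label{eq:signal}
\ip{u_j}{w}\ge0.89\sqrt\eta.
\end{equation}

\emph{The penalties.} Let $y_j$ be the projection of $w$ onto $\spn(z,u_1,\ldots,u_j)$. Then $y_0=0$, each $y_j$ is orthogonal to $z$, and the increments $y_j-y_{j-1}$ are mutually orthogonal. The phase ends once $\|y_j\|^2\ge1/4$. Until then, the adversary sets
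\[H_{j+1}=H_1+\frac\ell\eta\sum_{(a,b]\subseteq(0,j]}\Pi(y_b-y_a)(y_b-y_a)^\top\Pi.\]
The sum ranges over dyadic intervals $(i2^e,(i+1)2^e]$ with integers $i,e\ge0$. This way of controlling all prefix sums at once is familiar from private counting~\cite{DNPR10,CSS11}.

We claim that $\|y_j\|^2\ge j\eta/4$ throughout the phase. Suppose this holds for some $j\ge0$ with $\|y_j\|^2<1/4$. Then $j<1/\eta\le2^\ell$, so $(0,j]$ is a disjoint union of at most $\ell$ dyadic intervals. By Cauchy--Schwarz and \eqref{eq:budget}, $\ip{u_{j+1}}{\Pi y_j}^2\le\eta/100$. Moreover, $0\le\ip{z'}{y_j}=\sqrt\eta\,\|y_j\|^2\le\sqrt\eta/4$. Thus $\ip{u_{j+1}}{y_j}\le0.35\sqrt\eta$, and \eqref{eq:signal} gives
\[\|y_{j+1}-y_j\|\ge\ip{u_{j+1}}{y_{j+1}-y_j}=\ip{u_{j+1}}{w-y_j}\ge\sqrt\eta/2.\]
This proves the claim, so the phase ends within $\lceil1/\eta\rceil$ rounds.

\emph{The trace.} At most $\ell$ interval lengths occur. For each length, orthogonality gives $\sum\|y_b-y_a\|^2\le1$. Therefore $\tr(B'-B)\le g(2\eta d+1/\eta+\ell^2/\eta)\le6\eta kg$.

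\emph{The recourse.} Let $T$ consist of the vectors of $\calV$ that are missing from at least one answer in the phase. All answers have size $k$, so the recourse of the phase is at least $|T|$. Every $u_j$ is orthogonal to $\calV\setminus T$. Hence the final projection $y$ lies in $\spn(z)+(\calV\setminus T)^\perp$. It is nonzero and satisfies $\ip wy^2=\|y\|^4\ge\|y\|^2/4$. By the choice of $w$, this forces $|T|>ck$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
Before each phase, the adversary makes the current matrix flat as follows. Let $\sigma=1+400\eps$. Let $\nu$ be the larger of $\sigma\lambda_{\min}$ and the $(\lceil k/2\rceil+1)$-st smallest eigenvalue. Keeping the eigenvectors, raise one smallest eigenvalue to $\mu=\nu/\sigma$, and raise every other eigenvalue $\lambda$ to $\max\{\lambda,\nu\}$. The result is flat, with $g=\nu-\mu$. The adversary presents it and applies Lemma~\ref{lem:phase}.

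It remains to bound the growth of the trace. Let $S_i$ be the flat matrix that starts phase $i$, with parameters $\mu_i,g_i,\nu_i$, and let $S_i'$ be the matrix that ends the phase. Define
\[\Phi(S,\nu)=\sum_j\max\{\lambda_j(S)-\nu,0\},\qquad\Psi_i=\nu_i+\frac2k\Phi(S_i,\nu_i).\]
Then $\Psi_1=\sigma$ and $\tr S_i\le d\Psi_i$. No eigenvalue decreases during a phase, so
\[\Phi(S_i',\nu_i)\le\Phi(S_i,\nu_i)+6\eta kg_i.\]
Also, $\Phi(S_{i+1},\nu_{i+1})=\Phi(S_i',\nu_{i+1})$ and $\nu_{i+1}\ge\sigma\lambda_{\min}(S_i')=\nu_i+2\sigma\eta g_i$.

If the last inequality is an equality, then $\Psi_{i+1}\le\Psi_i+(12+2\sigma)\eta g_i$. Otherwise, at least $k/2$ eigenvalues of $S_i'$ are at least $\nu_{i+1}$. In that case
\[\Phi(S_i',\nu_{i+1})\le\Phi(S_i',\nu_i)-\frac k2(\nu_{i+1}-\nu_i),\]
so $\Psi_{i+1}\le\Psi_i+12\eta g_i$. Since $g_i\le400\eps\Psi_i$, in both cases $\Psi_{i+1}\le(1+O(\eps\eta))\Psi_i$.

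As $\Delta\ge k^2$ and $k$ is large, the adversary can play $\Theta\big(\frac{\log\Delta}{\eps\eta}\big)$ phases while the trace stays below $\Delta/2$. Each phase forces $\Omega(k)$ replacements, and $1/\eta=\Theta(\sqrt k/\log k)$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Fixed Streams}
\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
Let $Q_0$ and $Q_1$ project onto the first and last $k$ coordinates of $\R^{2k}$, with indices read modulo $2$. The $j$-th matrix of the game is $(1+8\eps)^{j-1}(I+8\eps Q_j)$. These matrices increase with $j$.

Any $(1+2\eps)$-approximate subspace $V$ for the $j$-th matrix has $\tr(P_VQ_j)\ge3k/4$, and hence $\tr(P_VQ_{j+1})\le k/4$. Adding one vector to $V$ raises the latter trace by at most $1$, and removing a vector cannot raise it. So the next answer contains at least $k/2$ new vectors. The trace of the matrix stays below $\Delta/2$ for $\Omega(\eps^{-1}\log\Delta)$ steps, and Lemma~\ref{lem:round} applies.
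\end{proof}

\section{Anti-Hadamard Matrices}\label{sec:int}
In this section we prove Theorem~\ref{thm:int}.

\begin{proof}[Proof of the lower bound]
Write $k=q+r$, where $r=\lfloor c_1k\rfloor$ and the constant $c_1$ is small enough that $q\ge k/2$ and $r\le c_0q$. Use coordinates $(y,z)$ on $\R^{k+1}$, with $y\in\R^q$ and $z=(z_0,\ldots,z_r)$. We describe rows as linear forms. The stream begins with the $k$ rows
\[y_1,\ldots,y_q,\qquad 2z_1-z_0,\ \ldots,\ 2z_r-z_{r-1}.\]
All $k$ singular values of this matrix are at least $1$. Next, for $j=r,r-1,\ldots,1$, the row $\ip{x_j}{y}-z_j$ arrives, where the $x_j\in\{\pm1\}^q$ are independent and uniform. By Theorem~\ref{thm:conc}(ii), with probability $1-e^{-\Omega(k)}$ the matrix with columns $x_1,\ldots,x_r$ has $\sigma_{\min}\ge\sqrt q/2$. We first examine what this event implies.

Consider the time just after the row with index $j$. Take $z_i=2^{-i}$, and let $y$ be the shortest solution of the equations $\ip{x_i}{y}=2^{-i}$ for $j\le i\le r$. The vector $(y,z)$ has norm at least $1$, and all rows so far except the first $q$ vanish on it. So the optimal cost is at most $\|y\|^2\le6\cdot4^{-j}/q$.

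Put $\theta=2^{-j}\sqrt{6\alpha/q}$, which is at most $2^{-j}/8$ for large $k$. An $\alpha$-approximation has cost at most $\theta^2<1$, so it consists of $k$ independent vectors. The same is true just before the first random row, when the optimal cost is $0$.

Now let $u=(y,z)$ denote the unit normal of an $\alpha$-approximation after the row with index $j$. Then
\[\|y\|^2+\sum_{i=1}^r(2z_i-z_{i-1})^2+\big(\ip{x_j}{y}-z_j\big)^2\le\theta^2.\]
The vector $f$ with $f_i=z_i-2^{-i}z_0$ has $f_0=0$ and $2f_i-f_{i-1}=2z_i-z_{i-1}$, so $\|f\|\le\theta$. From $1\le\|y\|+\|f\|+\sqrt{4/3}\,|z_0|$ we get $|z_0|\ge3/4$. Therefore
\[|\ip{x_j}{y}|\ge\tfrac34\,2^{-j}-2\theta\ge\tfrac12\,2^{-j}.\]
With $w=(x_j/\sqrt q,0)$, this gives
\[\ip wu^2\ge\frac{\theta^2}{24\alpha}>\frac{\|y\|^2}{25\alpha}.\]

The previous output $\calV$ is independent of $x_j$. Whenever it consists of $k$ independent vectors, apply Lemma~\ref{lem:generic} to it with $\beta=1/(25\alpha)$, with $Z$ the space of $y$-coordinates, and with the extra vector equal to $0$. By a union bound, with probability $1-e^{-\Omega(k)}$ the singular value bound and all these conclusions hold together. If all outputs are $\alpha$-approximations, then each of the $r$ random rows causes more than $ck$ factors to be replaced. The total is $\Omega(k^2)$.
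\end{proof}

The same argument applies with $r=1$. If deletions are allowed, we can repeatedly insert a fresh random row and delete it again. Each insertion then forces $\Omega(k)$ replacements with probability $1-e^{-\Omega(k)}$. So in that model, recomputing the SVD after every update has optimal amortized factor recourse up to a constant.

\begin{proof}[Proof of the upper bound]
Let $\Gamma=ndM^2\ge\|A\|_F^2$. While the rank is at most $2k$, recompute the SVD whenever the current factors cease to be a $(1+\eps)$-approximation.

To count the recomputations in this stage, let $c_1,\ldots,c_r$ be the rows of the stage that increase the rank, so that $r\le2k$. Let $\bar B_t$ be $B_t$ plus $c_ic_i^\top$ for each $c_i$ that has not yet arrived. The matrices $\bar B_t$ are integral and nondecreasing, and they have a common range of dimension $r$. The product $\pi_t$ of the nonzero eigenvalues of $\bar B_t$ is, up to sign, a coefficient of its characteristic polynomial. So $\pi_t$ is nondecreasing and lies in $[1,\Gamma^{2k}]$.

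Suppose $t<t'$ are consecutive recomputation times with the same rank. Then some $y$ has $y^\top B_{t'}y>(1+\eps)y^\top B_ty$, since otherwise the old factors would still be valid. The rows $c_i$ that have not yet arrived are independent modulo the range of $B_t$. Hence we can make $y$ orthogonal to them by adding a vector of $\ker B_t=\ker B_{t'}$. The inequality then holds for $\bar B_{t'}$ and $\bar B_t$, and so $\pi_{t'}\ge(1+\eps)\pi_t$. There are thus $O(\frac k\eps\log\Gamma)$ recomputations, each costing at most $k$.

Once the rank $r$ exceeds $2k$, the integrality argument of~\cite{CW09,WZ26} applies. The product of the nonzero eigenvalues of $B_t$ is at least $1$ and at most $\Gamma^k\lambda_{k+1}(B_t)^{r-k}$, so $\OPT_t\ge1/\Gamma$. From then on we use Lemma~\ref{lem:epochs}(i) with Algorithm~\ref{alg:det}, run on the whole stream with $\zeta=1/\Gamma$, $\Delta=\Gamma^2$ and accuracy $\eps/9$. This gives a $(1+\eps)$-approximation with additional recourse $\frac{k^{3/2}}{\eps}\polylog(ndM/\eps)$.
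\end{proof}

\end{document}
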